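# The Realization Spaces of Narrow ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network partitions its input space into polyhedral sectors, labeled by the signs of its neurons and of its output. Vallin, Larsson and Larson showed that for one hidden layer of width $d$ on $\mathbb R^d$ the generic picture is rigid: up to affine maps there are only $d$ decision boundaries. We ask how much of this rigidity survives in deeper networks of the same width. We prove that for every fixed $d\ge2$, and every set $X$ defined by strict polynomial inequalities with integer coefficients, there is a list of labels such that the generic networks producing it form, modulo affine maps, a space homeomorphic to $X\times\mathbb R^k$. Thus every finite homotopy type occurs with two neurons per layer, and this holds even with a single input. Recognizing the possible lists is $\exists\mathbb R$-complete, and some lists require weights with exponentially many bits. If the width may grow, every finite homotopy type occurs with two hidden layers.

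## 1 Introduction

A fully-connected ReLU layer with an invertible weight matrix is a projection onto a simplicial cone followed by an affine map [1, 2]. We consider networks built from square layers,

$$\boxed{F=L\circ T^{(N)}\circ\cdots\circ T^{(1)},\qquad T^{(k)}=\mathrm{ReLU}\circ A^{(k)}}\tag{1}$$

where $A^{(k)}:\mathbb R^d\to\mathbb R^d$ and $L:\mathbb R^d\to\mathbb R$ are affine.

For $N=1$, Vallin, Larsson and Larson [1] proved that every generic non-empty decision boundary $\{F=0\}$ is affinely equivalent to one of $d$ canonical boundaries, whose weights are $0$ and $\pm1$. Their equivalences also match the sectors on which the layer is affine. So the combinatorics of a shallow network determines its geometry.

For $N\ge2$ there are too many parameters to expect finitely many affine classes. One could still hope that combinatorics determines geometry up to deformation, or that every combinatorial type has a representative with simple weights. This seems most plausible for $d=2$, where each layer draws only two lines and irreversibly flattens what lies behind them. We show that both hopes fail there.

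**Contributions.** We define the combinatorial type $\tau$ of a network and the space $\mathcal R(\tau)$ of its generic realizations modulo affine maps.

- For every fixed $d\ge2$ and every set $X$ defined by strict integer polynomial inequalities, some $\mathcal R(\tau)$ is homeomorphic to $X\times\mathbb R^k$ (Theorem 1). The proof is self-contained.
- For every fixed $d\ge2$, deciding whether a list of sign vectors is a type is $\exists\mathbb R$-complete. Some types of depth $N$ occur on an open set of parameters and yet require weights with $2^{\Omega(N)}$ bits (Corollary 2).
- The same holds for networks of width two on the real line, where the type only records the order in which neurons switch (Remark 2).
- With $N=2$ and $d$ unrestricted, every finite homotopy type occurs (Theorem 2).

Depth two and width two are the smallest possible. If $N=1$ or $d=1$, every component of every $\mathcal R(\tau)$ is contractible.

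**Previous Works.** The polyhedral complex of a ReLU network was studied by Grigsby and Lindsey [3], and Masden [4] showed that sign vectors encode it generically. Other work treats the complexity of counting its regions [5] and the parameters that compute the same function [6]. Here we fix the complex and let the function vary.

The model for our theorem is Mnëv's universality theorem for line arrangements [7], see also [8, 9]. It applies directly to a first layer with unboundedly many neurons, since such a layer is an arbitrary arrangement. Likewise, the $\exists\mathbb R$-completeness of training fully-connected networks [10] uses unbounded width. We know of no earlier universality theorem for the realization spaces of networks of bounded width.

Several ingredients have predecessors. Encoding arithmetic by points on a line, and then relaxing equations to inequalities, follows von Staudt, Mnëv and Shor [7, 8]. Repeated squaring was used for precision bounds by Goodman, Pollack and Sturmfels [11]. Shaping a curve or surface by successive projections appears in [12, 13], and repeated folding in [14]. The main new ingredient is that a single projection onto a quadrant, applied to a zigzag, compares arbitrarily many pairs of ratios and imposes no other condition on them.

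**Outline.** Section 2 defines types and realization spaces. Section 3 rewrites polynomial inequalities as comparisons of ratios. Section 4 turns these comparisons into networks, and Section 5 concludes.

## 2 The Combinatorial Type of a ReLU Network

### 2.1 Types and Realization Spaces

The *sign vector* of an input $x$ lists the signs, in $\{-,0,+\}$, of the $dN$ preactivations and of $F(x)$. The inputs with a given sign vector form a *sector*. By the sign of a neuron we always mean the sign of its preactivation.

**Definition 1 (Type).** The *type* of $F$ is the set of its sign vectors.

An invertible affine change of the input preserves the type. If $A^{(1)}$ is invertible, exactly one such change makes it the identity. We therefore fix $A^{(1)}=\mathrm{id}$. The remaining parameters are arbitrary real numbers.

**Definition 2 (Realization Space).** For a set $\tau$ of sign vectors,

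$$\boxed{\mathcal R(\tau)=\operatorname{int}\big\{(A^{(2)},\dots,A^{(N)},L):F\text{ has type }\tau\big\}}$$

The types divide the parameter space into finitely many semialgebraic sets, so almost every network lies in some $\mathcal R(\tau)$. Networks with invertible layers are dense in each of these spaces.

**Shallow Networks.** Let $N=1$ and $L(z)=a\cdot z+b$ with $b\neq0$. The type records the sign of $b$ and which $a_i$ have the opposite sign. Hence each non-empty $\mathcal R(\tau)$ is an open orthant. Positive rescalings of the coordinates and of $F$ bring all coefficients to $\pm1$, which gives the canonical forms of [1].

### 2.2 Trivial Maps

Call a continuous map $E\to B$ *trivial* if some homeomorphism $E\cong B\times\mathbb R^k$ turns it into the projection. Compositions and pullbacks of trivial maps are trivial. We use two elementary criteria.

**Lemma 1 (Trivial Maps).** *Let $B$ be a manifold and let $U\subseteq B\times\mathbb R^k$ be open.*

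1. *If all fibers of $U\to B$ are non-empty and convex, then this map is trivial.*
2. *Suppose $U\supseteq B\times\{0\}$. Let $C$ be a non-empty open convex cone and put $E=U\cap(B\times C)$. If $(b,c)\in E$ implies $(b,tc)\in E$ for $0<t\le1$, then $E\to B$ is trivial.*

*Proof.* For the second claim, fix a product metric and let $\phi$ be the minimum of $1$ and the distance to the complement of $U$. Define

$$E\ni(b,c)\longmapsto\Big(b,\ c\int_0^1\frac{dt}{\phi(b,tc)}\Big)\in B\times C$$

For a unit vector $e\in C$, the fiber over $b$ meets the ray through $e$ in an interval $0<\lambda<R\le\infty$. On this interval the map is $\lambda\mapsto\int_0^\lambda ds/\phi(b,se)$. This is strictly increasing, and it is unbounded because $\phi$ is $1$-Lipschitz and at most $1$. So the map is a continuous bijection, and a homeomorphism by invariance of domain. Finally, $C\cong\mathbb R^k$.

For the first claim, a partition of unity combines locally constant sections into a continuous section. Subtract it and apply the second claim with $C=\mathbb R^k$. ∎

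**Remark 1 (Width One).** If $d=1$, every layer maps each sector onto an endpoint or the interior of one interval. The weights up to the last neuron, or output, that changes sign are non-zero. Once their signs are fixed, each neuron in turn ranges over a non-empty open convex set. By Lemma 1, the components of $\mathcal R(\tau)$ are contractible.

## 3 Comparisons of Ratios

Throughout, let

$$X=\{u\in\mathbb R^m:f_1(u)>0,\dots,f_h(u)>0\},\qquad f_j\in\mathbb Z[u]\tag{2}$$

The *size* of this description is $m+h$ plus the number of additions, subtractions and multiplications used to compute the $f_j$ from $1,u_1,\dots,u_m$.

For a strictly increasing or strictly decreasing triple of reals, put

$$\boxed{\rho(y,y',y'')=\frac{y''-y'}{y'-y}}$$

This positive ratio is invariant under invertible affine maps of the line. Reversing the triple inverts it.

**Definition 3 (Ratio System).** A *ratio system* consists of unknowns $y_1<\dots<y_K$ and comparisons

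$$\rho(y_{P_j})<\rho(y_{Q_j}),\qquad j=1,\dots,r\tag{3}$$

where $P_j$ and $Q_j$ are increasing or decreasing triples of indices. It is *split* if every index occurs exactly once in (3), so that $K=6r$.

**Lemma 2 (Universality of Ratio Systems).** *From (2) one can compute in polynomial time a split ratio system, with $r\ge1$ linear in the size, whose solution set $Y$ has a trivial map to $X$. Each coordinate of this map is a difference of two ratios of triples.*

*Proof.* **Positive arithmetic.** Write $u_i=u_i'-u_i''$ with $u_i',u_i''>0$. The map $(u',u'')\mapsto u$ is trivial. Carry every intermediate value as a difference of two positive expressions. Then (2) becomes a system $e_j<e_j'$, whose two sides are built from $1$ and the positive variables by addition and multiplication. Call its solution set $X'$. Adding inequalities $v<v+1$, we may assume that every variable $v$ occurs.

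Put $g(\alpha,\beta)=(1+\alpha)\beta$. Since

$$\alpha\beta=\frac1{g\big(1/\alpha,\,1/g(\alpha,\beta)\big)},\qquad \alpha+\beta=g(\alpha/\beta,\beta)$$

we may assume that the only operations are $g$ and inversion.

**Upper and lower estimates.** We place disjoint groups of three or four points on the line, one after another. The ratios of consecutive gaps within the groups are independent positive variables. The positions and lengths of the groups will be unconstrained and contribute a Euclidean factor. For four points with $\rho(y_2,y_3,y_4)=\alpha$ and $\rho(y_1,y_2,y_3)=\beta$, we have $\rho(y_1,y_2,y_4)=g(\alpha,\beta)$.

To each value $v$ of the computation we assign two ratios of triples, $v^-$ and $v^+$.

- A variable gets three points, whose ratio is $v=v^-=v^+$.
- The constant $1$ gets three points with ratio $\omega$ and the comparison $1/\omega<\omega$. Put $1^+=\omega$ and $1^-=1/\omega$.
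- If $v=1/a$, put $v^\pm=1/a^\mp$ by reversing triples.
- If $v=g(a,b)$, take two groups of four points with ratios $(\alpha^\pm,\beta^\pm)$. Impose $\alpha^-<a^-$, $\beta^-<b^-$, $a^+<\alpha^+$ and $b^+<\beta^+$. Put $v^\pm=g(\alpha^\pm,\beta^\pm)$.

Finally, impose $e_j^+<(e'_j)^-$ for all $j$.

Call $\log\omega$ and the logarithms of $a^-/\alpha^-$, $b^-/\beta^-$, $\alpha^+/a^+$, $\beta^+/b^+$ the *slacks*. The variables and the slacks are global coordinates for the independent ratios. All comparisons except the final ones say that the slacks are positive.

By induction, $v^+$ is non-decreasing and $v^-$ is non-increasing in each slack, and both equal $v$ when all slacks vanish. So the final comparisons force $(u',u'')\in X'$, and they persist when the slacks shrink. Lemma 1(2), with $C$ the positive orthant, shows that the map to $X'$ is trivial.

**Splitting.** Every index now occurs at least once. Keep $y_i$ for its first occurrence, and replace each further occurrence by a new point $y_i+c$. On increasing triples, and on decreasing triples, $\rho$ is monotone in each argument. We can therefore prescribe the sign of each displacement $c$ so that it makes its comparison harder to satisfy.

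Fix an order of the copies of $y_i$ consistent with these signs, and require them all to precede the copies of $y_{i+1}$. This is a split system. The signs and order of the displacements define an open convex cone. Shrinking all displacements by a common factor preserves all conditions, and the new comparisons imply the old ones. Lemma 1(2) applies again. ∎

## 4 Application to Feed-Forward Networks

Fix $d\ge2$ and a split system (3). Our network will draw a zigzag in the plane, project it onto the positive quadrant, and sort the points where it crosses the axes into the order $y_1<\dots<y_{6r}$. We specify only signs, and then determine all the parameters that produce them.

### 4.1 Prescribing a Type

**Dead Neurons.** In each layer after the first, only one or two neurons are used. The others are prescribed to be *dead*, that is, negative on every input.

**The Second Layer.** Its one used neuron is positive at the origin and changes sign on each positive coordinate half-axis. Thus it equals $c-\sum a_ix_i$ on the orthant, with $c,a_i>0$. The image of the first two layers is the segment $[0,c]$. Each of their sectors is mapped onto $\{0\}$, $(0,c)$ or $\{c\}$, and its sign vector determines which.

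**Later Layers.** Suppose that the sectors of the first $k$ layers are mapped onto the vertices and open edges of a polygonal path, which may overlap itself. For the next layer we prescribe:

- a non-zero sign for each neuron at each vertex;
- on each edge where two neurons change sign, which of them changes first.

Subdividing at the sign changes and applying the layer gives a new path. Edges on which all neurons are negative are contracted to vertices. The output is prescribed in the same way as a neuron.

These data determine a set $\tau$ of sign vectors, whether or not any network obeys them. A network has type $\tau$ if and only if it obeys them. Indeed, by induction over the layers, a sector mapped onto a vertex reveals the signs there, and a sector mapped onto an edge reveals the order of the two changes.

Given the other parameters, the incoming parameters of a dead neuron range over a non-empty convex set, and its outgoing weights are free. All conditions are open, except that dead neurons in the second layer have weights $\le0$. In $\mathcal R(\tau)$ these weights are negative. By Lemma 1, forgetting the dead neurons is a trivial map, and we ignore them from now on.

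### 4.2 Drawing a Path

In layer $3$, prescribe the signs $(+,-)$ and $(-,+)$ at the ends of the segment, with $(-,-)$ in between. The resulting path has two edges, one on each axis.

In each of the layers $4,\dots,n+1$, prescribe $(+,+)$ at all vertices but the last and $(-,-)$ at the last. On the last edge the first neuron changes first. Each such layer adds one edge, so we obtain a path with $n$ edges.

Call a planar path $w_0,\dots,w_n$ *peelable* if, for $2\le k\le n$, the points $w_{k-1},w_k$ are distinct and $w_0,\dots,w_{k-2}$ lie strictly on one side of the line through them. These paths form an open set $\mathcal P_n$.

Let $\mathcal D_n$ consist of the parameters of layers $2,\dots,n+1$ that obey the prescription, together with an affine map $M:\mathbb R^2\to\mathbb R^2$. We require that the image $w_0,\dots,w_n$ of the resulting path under $M$ has $w_0,w_1,w_2$ non-collinear.

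**Lemma 3 (Drawing).** *This image is peelable, and the map $\mathcal D_n\to\mathcal P_n$ is trivial.*

*Proof.* For $n=2$, the parameters of layers $2$ and $3$ form a Euclidean factor. For each choice of them, $M$ corresponds bijectively to the non-collinear triple $w_0,w_1,w_2$.

Let $n\ge3$ and let $A$ be the affine map of the last layer. The map $M$ is invertible; write $M^{-1}=(g_1,g_2)$. The map $M'=M\circ A$ sends the previous path to

$$w_0,\dots,w_{n-2},w',\qquad w'=w_{n-1}+\lambda(w_{n-1}-w_{n-2}),\quad\lambda>0\tag{4}$$

Its first three vertices are non-collinear, so it is peelable by induction. Given (4), the last layer obeys its prescription and produces $w$ exactly when:

- $g_1$ vanishes at $w_{n-1},w_n$ and is positive at $w_0,\dots,w_{n-2}$;
- $g_2$ vanishes at $w_n$, is positive at $w_0,\dots,w_{n-1}$, and is negative at $w'$.

The first condition shows that $w$ is peelable.

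Conversely, fix a peelable $w$. Then $g_1$ is determined up to a positive factor. The function $g_2$ must vanish at $w_n$, be positive at the other vertices, and satisfy $g_2(w_{n-2})>g_2(w_{n-1})$. This is an open convex condition on its gradient. It holds for a small perturbation of $g_1$ that is positive at $w_{n-1}$ and zero at $w_n$. Then $\lambda$ ranges over an open half-line.

Any such pair $(g_1,g_2)$ is invertible. What remains is an arbitrary element of $\mathcal D_{n-1}$ over the path (4), which determines $A=M^{-1}\circ M'$. The claim follows from Lemma 1 and induction. ∎

### 4.3 Comparing Ratios with One Layer

Let $n=3r$ and let $M$ be the affine map of layer $n+2$. Prescribe the signs $(+,-)$ at $w_k$ for even $k$ and $(-,+)$ for odd $k$, with every edge passing through $(+,+)$. We call such a path a *zigzag*.

Edge $k$, from $w_{k-1}$ to $w_k$, has an *intercept* on each positive half-axis. The ReLU sends $w_k$ to a point on one of these half-axes, its *tip*. We identify points on a half-axis with their distances from the origin.

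*Block* $j$ consists of the edges $3j-2,3j-1,3j$ and the vertices $w_{3j-3},w_{3j-2},w_{3j-1}$. The final vertex $w_n$ is counted with the last block. Let $q_j$ be the triple of intercepts of block $j$ on the half-axis containing the tip of $w_{3j-2}$. Let $p_j$ be its triple on the other half-axis.

A zigzag is *ordered* if, moving outward along either half-axis, we meet the intercepts of block $1$ in the order of their edges, then the tips of block $1$, then the intercepts of block $2$, and so on. No order is imposed among the tips of one block. Let $\mathcal Z$ be the space of ordered peelable zigzags.

**Lemma 4 (Comparison).** *Every zigzag in $\mathcal Z$ satisfies*

$$\boxed{\rho(p_j)<\rho(q_j),\qquad j=1,\dots,r}$$

*The resulting map $\mathcal Z\to\{(\rho,\rho'):0<\rho<\rho'\}^r$ is trivial.*

*Proof.* Consider two lines with positive intercepts $(p,q)$ and $(p',q')$, where $p<p'$ and $q<q'$. If they meet, the $q$-coordinate of their intersection is

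$$\frac{q\,(1-p/p')}{q/q'-p/p'}$$

For $H\ge q'$, they therefore meet at a point with $q$-coordinate greater than $H$ if and only if

$$\frac{H-q'}{H-q}\cdot\frac q{q'}<\frac p{p'}<\frac q{q'}\tag{5}$$

The other coordinate is then negative.

**One block.** Rescale the two axes so that

$$p_j=(1-s,\,1,\,1+\rho s),\qquad q_j=(1-t,\,1,\,1+\rho't),\qquad 0<s,t<1$$

The first two lines must meet beyond the triple $q_j$, and the last two must meet beyond $p_j$. By (5) and its mirror image, this means

$$\frac{\rho'}{1+\rho'}(1-t)<1-s<1-t,\qquad \rho s<\rho't\tag{6}$$

Since $t<s$, these inequalities imply $\rho<\rho'$. Conversely, if $\rho<\rho'$, they hold whenever $s$ is slightly larger than $t$. They are linear in $(s,t)$, so they then define a non-empty open convex set.

**Peelability.** In an ordered zigzag, the intercepts of edge $k-1$ lie on the origin's side of the line of edge $k$. The two lines meet only at $w_{k-1}$, so $w_{k-2}$ lies on that side too. The same holds for every vertex of an earlier block, because one of its coordinates is negative and the other is smaller than the corresponding intercept.

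Peelability therefore adds just one condition per block: its first vertex must lie on the origin's side of its third line. This vertex lies on the first line, and its tip must lie beyond $p_j$. The two conditions define an open interval. The interval is non-empty, because the point of the first line with $p$-coordinate $1+\rho s$ is strictly on the origin's side of the third line.

**Joining the blocks.** The choices so far determine each block, apart from $w_n$, up to positive scalings of the axes. These scalings are determined by the position of the first vertex of the block.

Choose $w_0$ freely in its quadrant. Once block $j<r$ is placed, $w_{3j}$ must lie on its third line, beyond the intercept in $q_j$. As $w_{3j}$ moves outward, the absolute values of both its coordinates increase without bound, and so do both scalings of block $j+1$. Hence the intercepts of block $j+1$ lie beyond the tips of block $j$ exactly when $w_{3j}$ lies in an open half-line. The last vertex $w_n$ also ranges over an open half-line.

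Every choice was from a non-empty convex set and subject to open conditions, so Lemma 1 applies. ∎

**Unrolling the Axes.** Layer $n+3$ has one used neuron, $c+\lambda z_1-\mu z_2$. We prescribe it to be negative at the tips of the last block on the second axis and positive at all other vertices.

The path now lies on a half-line. We call its vertices *marks*, and count vertices that have been merged by the ReLU as one mark. There is a mark $0$, and all other marks are positive. They consist of $2r$ triples, still denoted $p_j,q_j$, and the remaining tips.

Call the marks *admissible* if they lie in the order obtained from an ordered zigzag by moving inward along the second axis and then outward along the first. Again, consecutive tips may be in any order. Then

$$\text{the marks are admissible}\iff\text{the zigzag is ordered and }\lambda,\mu>0\tag{7}$$

The implication from right to left is clear. For the other, the neuron is affine on each half-axis, so the points there lie in the required order or in its reverse. The reverse is impossible, since the tips of $w_0$ and $w_1$ lie beyond the intercepts of edge $1$.

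For a given ordered zigzag, the parameters $(c,\lambda,\mu)$ with the prescribed signs and $\lambda,\mu>0$ form a non-empty open convex set.

### 4.4 Sorting the Marks

We match the marks of $p_j$ and $q_j$ with the indices in $P_j$ and $Q_j$, entry by entry. The remaining layers move each triple by its own affine map and then test the order of all the marks.

**Hinges.** A *hinge* is a pair of layers, prescribed as follows. Divide the marks into *left*, *middle* and *right* marks, with $0$ on the left. In the first layer they receive the signs $(+,-)$, $(-,-)$ and $(-,+)$, respectively. Edges from left to right pass through $(-,-)$. The second layer has one used neuron, which is negative only at the image of the mark $0$.

Up to positive scalings of the two inner neurons, a hinge computes

$$x\mapsto\mathrm{ReLU}\big(c+\gamma\,\mathrm{ReLU}(a-x)+\gamma'\,\mathrm{ReLU}(x-b)\big),\qquad0<a<b\tag{8}$$

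The interval $[a,b]$ contains the middle marks and collapses to one new mark $c$, the *joint*. The mark $0$ is replaced by a new mark $0$.

**Cuts.** For each triple, in the admissible order, we use two hinges.

- The first has no middle marks. Its right marks are the triple and everything after it.
- The middle marks of the second are the tips that immediately follow the triple. Its right marks are all later marks.

The very last hinge has no right marks, so its second neuron is dead and we read (8) with $b=\infty$. After these $4r$ hinges the tips have disappeared. The marks are $0$ and $2r$ *groups*, each consisting of a triple between two joints. They inherit an order from the admissible order.

**Folds.** Let $\ell$ be minimal with $2^\ell\ge4r$. We use $\ell$ hinges without middle marks, and read off their left and right marks from the following model.

Apply $x\mapsto3^k-|x-3^k|$ for $k=\ell,\ell-1,\dots,1$. The preimage of $(0,1)$ under the composition consists of $2^\ell$ intervals, which are mapped onto $(0,1)$ affinely with alternating orientations.

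In $(0,1)$, place the mark with index $i$ at $i/(6r+1)$. Place the two joints of each group just outside the corresponding ends of its triple, at distance $1/(18r+3)$. Pull the $i$th group back to interval number $2i-1$ or $2i$, choosing the one that gives the group its inherited order. Regard the mark $0$ as lying to the left of everything.

In this model each fold has a right mark, and no fold separates a group. The joints of the folds end at the distinct points $-3^{\ell-1},\dots,-3$ and $3$. Thus the model gives a strict order of all marks before and after each fold.

**Reading.** List the positive marks in the final order of the model. For each of them except the last, add a layer with one used neuron. It is negative at $0$ and at that mark, and positive at all later marks. Finally, the output $L$ is negative at $0$ and positive at the last mark.

Let $\mathcal B$ be the space of initial positions $x$ of the marks, together with parameters for the cuts, folds and reading that obey this prescription. Let $y_1,\dots,y_{6r}$ be the positions of the marks of the triples after the folds.

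**Lemma 5 (Sorting).** *The map from $\mathcal B$ to the pairs $(x,y)$ is a trivial map onto the set where $x$ is admissible, $0<y_1<\dots<y_{6r}$, and*

$$\rho(p_j)=\rho(y_{P_j}),\qquad\rho(q_j)=\rho(y_{Q_j}),\qquad j=1,\dots,r\tag{9}$$

*Proof.* We work backward from the output.

**Reading.** Let $\tilde y$ be the positions of all marks after the folds. Each reading neuron is negative at $0$ and positive somewhere, so it is increasing. Hence the reading can be obeyed if and only if $\tilde y$ has the order of the model. In that case each reading neuron in turn, and finally $L$, ranges over a non-empty open convex set.

**Folds.** Suppose that the marks after a fold have the order of the model. The joint $c$ is then the largest mark, so $\gamma,\gamma'<0$ in (8).

Conversely, choose any $\gamma,\gamma'<0$, any $a>c/|\gamma|$, any $b>a$, and any scalings of the inner neurons. A positive mark at $v$ comes from $a-(c-v)/|\gamma|$ if it is a left mark, and from $b+(c-v)/|\gamma'|$ if it is a right mark. These positions obey the prescription and again have the order of the model.

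Let $\mathcal F$ be the space of positions $x'$ after the cuts, together with all later parameters. By induction, the map from $\mathcal F$ to the correctly ordered $\tilde y$ is trivial. Moreover, $x'$ has the inherited order, and each group passes from $x'$ to $\tilde y$ by an invertible affine map.

**Cuts.** Since $x'$ has the inherited order, the same backward induction shows that $\gamma<0<\gamma'$ in each cut, with $\gamma'$ absent in the last. So $x$ is admissible. Each triple is moved affinely, which gives (9).

For the $i$th triple, take the affine map that matches its position in $x'$ with its position in $x$. Let $I_i$ be the image of the closed interval between its two joints. We get the same interval if we use $\tilde y$ in place of $x'$. The following condition is necessary:

$$\text{the }I_i\text{ are disjoint, and each contains no mark of }x\text{ outside its triple}\tag{10}$$

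Conversely, fix an admissible $x$ and an element of $\mathcal F$ satisfying (9) and (10). We describe all cuts that take $x$ to $x'$, using the original coordinate on the line.

Each of the $4r$ collapsed intervals shares one endpoint with an $I_i$. Their other finite endpoints can be chosen freely, provided that the collapsed intervals stay disjoint, stay to the right of $0$, and contain their prescribed tips in their interiors. We also choose the points $0<\xi_1<\dots<\xi_{4r}$ at which the successive outer neurons switch. These lie to the left of the first collapsed interval. By (10), all these choices form a non-empty open convex set.

The composition of the cuts is now determined. It vanishes up to $\xi_{4r}$, takes the values given by $x'$ on the collapsed intervals, and is affine between them.

The composition of the first $i$ cuts determines that of the first $i-1$ up to a positive factor. One prolongs the affine piece preceding the $i$th collapsed interval to the right, prolongs the first increasing piece back to $\xi_{i-1}$, and shifts the result to vanish there. So the only remaining parameters are positive scalings of the intermediate neurons. By Lemma 1, $\mathcal B$ maps trivially onto the set of pairs $(x,\tilde y)$ that have the required orders and satisfy (9) and (10).

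**Joints.** Finally, fix $x$ and $y$. The conditions on the joints in $\tilde y$ are strict linear inequalities. They can be met, because each joint of a cut is adjacent to the corresponding end of its triple in the final order, and placing it close to that end gives (10). Lemma 1 completes the proof. ∎

### 4.5 Realization Spaces of Deep Networks

**Theorem 1 (Universality at Fixed Width).** *Let $d\ge2$ and let $X$ be as in (2). There are a depth $N$, linear in the size of (2), a set $\tau$ of sign vectors for the networks (1), and an integer $k$ such that*

$$\boxed{\mathcal R(\tau)\cong X\times\mathbb R^k}$$

*For fixed $d$, the set $\tau$ can be computed in polynomial time. If $X$ is empty, no network has type $\tau$.*

*Proof.* Take the split system of Lemma 2, with solution set $Y$, and let $\tau$ be given by the prescription above.

Consider a network of type $\tau$. Its first layer is invertible, since all $3^d$ sign vectors occur there. By Lemma 5 its marks are admissible, so its zigzag is ordered by (7). In particular $w_0,w_1,w_2$ are not collinear, and the zigzag is peelable by Lemma 3. Lemma 4 and (9) now give $y\in Y$. This proves the last assertion.

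Next, forget in turn the dead neurons, the drawing parameters, the sorting parameters and the unrolling neuron, while retaining the zigzag $w$ and the positions $y$. By Lemmas 1, 3 and 5, this is a trivial map from $\mathcal R(\tau)$ onto

$$\{(w,y):w\in\mathcal Z,\ 0<y_1<\dots<y_{6r},\ \text{(9) holds}\}$$

The projection of this set to $Y\cap\{y_1>0\}$ is a pullback of the map in Lemma 4, so it is trivial. By translation invariance, $Y\cap\{y_1>0\}\cong Y$. Lemma 2 now gives the homeomorphism.

The depth is $O(r)$. The path leaving layer $n+2$ has $9r$ edges. The cuts are monotone, and the folds divide each of these edges into at most $2^\ell<8r$ parts on which all later preactivations are monotone. Each later neuron changes sign at most once on each part. So the final path has $O(r^3)$ vertices, and $\tau$ can be listed in polynomial time. ∎

**Corollary 1 (Topology).** *For each $d\ge2$, every finite simplicial complex is homotopy equivalent to some $\mathcal R(\tau)$. In particular, the generic networks of one type can form any finite number of deformation classes.*

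*Proof.* Embed the complex in a Euclidean space. Take a smooth compact regular neighborhood $\{g\ge0\}$, with $0$ a regular value of $g$. Approximate $g$ in $C^1$ on a large ball by a rational polynomial $f$. The part of the open ball where $f>0$ has the form (2) and the required homotopy type. ∎

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the existential theory of the reals. We use two known facts. Deciding whether (2) is non-empty is $\exists\mathbb R$-complete [15]. A problem is in $\exists\mathbb R$ if it has real certificates that can be verified in polynomial time on a real RAM [16].

**Corollary 2 (Complexity and Precision).** *Fix $d\ge2$.*

1. *Deciding whether a list of sign vectors is the type of a network (1) is $\exists\mathbb R$-complete.*
2. *There is $c>0$ such that, for arbitrarily large $N$, some type of depth $N$ has $\mathcal R(\tau)\ne\emptyset$, while every rational network of that type has a parameter with at least $2^{cN}$ bits.*

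*Proof.* Hardness follows from Theorem 1. For membership, use the parameters as the certificate. Compute the non-empty sectors one neuron at a time, and reject if their number exceeds the length of the list. Each test is a linear feasibility problem in fixed dimension.

For the second claim, define $X$ by $u_1>2$ and $u_{i+1}>u_i^2$ for $i<m$. Then $N=\Theta(m)$, and $u_m>2^{2^{m-1}}$ on $X$. Suppose that a network of the corresponding type has rational parameters with at most $B$ bits.

On each linear piece of the segment produced by layer $2$, all neurons are affine functions whose coefficients have $O(NB)$ bits. Each $y_i$ is the value of one such function at the zero of another. By Lemma 2, the associated point of $X$ has coordinates with $O(NB)$ bits. Hence $NB=\Omega(2^m)$. ∎

**Remark 2 (One Input).** Theorem 1 and both corollaries also hold for networks $\mathbb R\to\mathbb R$ of width two. Prescribe the successive signs $(+,-)$, $(-,-)$, $(-,+)$ in the first layer. Modulo affine maps of the input, that layer is $x\mapsto(\alpha\,\mathrm{ReLU}(-x),\,\beta\,\mathrm{ReLU}(x-1))$ with $\alpha,\beta>0$. Its image is the union of the two half-axes, so the conditions on all later layers are unchanged.

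### 4.6 Realization Spaces for Two Hidden Layers

If the width may grow, a line arrangement fits on a face of the first cone, and we can transfer Mnëv's theorem. We use it in the following form [7], [9, Section 8.6].

*For every non-empty $X$ as in (2), there are a number $d\ge3$ and prescribed non-zero signs for the determinants of all triples among $1,\ell_1,\dots,\ell_d$, where the $\ell_i$ are affine functions on $\mathbb R^2$, with the following property. The space $\mathcal A$ of tuples with these signs, modulo orientation-preserving affine maps, is homotopy equivalent to $X$.*

**Theorem 2 (Universality at Depth Two).** *Every non-empty $X$ as in (2) is homotopy equivalent to some $\mathcal R(\tau)$ with $N=2$.*

*Proof.* After negating and relabeling some $\ell_i$, we may assume that $\det(\nabla\ell_i,\nabla\ell_j)>0$ for $i<j$. In every realization the gradients then lie in an open half-plane. Represent each point of $\mathcal A$ by taking $\ell_1,\ell_2$ as coordinates.

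Choose a positively oriented basis $e_1,e_2$ along which all $\ell_i$ increase. Then choose an origin such that all crossings of the lines lie in the open quadrant spanned by this basis. Each of the three successive choices is from a non-empty open convex set.

In the new coordinates, $(\ell_i)_i=b+x_1a_1+x_2a_2$ with columns $b<0$ and $a_1,a_2>0$. Let $\mathcal W$ be the set of matrices $(b,a_1,a_2)$ so obtained. The map $\mathcal W\to\mathcal A$ is trivial. By Cramer's rule, $\mathcal W$ is defined by prescribing a non-zero sign for every minor. In particular, the signs taken by $(\ell_i)_i$ on each face of the quadrant are the same throughout $\mathcal W$.

**The second layer.** Take the bias $b$ and columns $a_1,\dots,a_d$, where $(b,a_1,a_k)\in\mathcal W$ for all $k\ge2$. For fixed $b$ and $a_1$, the allowed columns $a_k$ form an open convex cone. Thus $\sum_{k\ge2}x_ka_k$ is zero or an allowed column for every $x\in\mathbb R^d_+$. It follows that all these layers have the same sign vectors on each face of the orthant.

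Conversely, these sign vectors force $(b,a_1,a_k)\in\mathcal W$. The origin and the half-axes $1$ and $k$ give the signs of the entries and the orders of the intercepts. The face spanned by these half-axes shows that all crossings lie inside it, and gives the signs of the other functions at each crossing. These data determine the signs of all minors.

**The output.** Prescribe $F<0$ on the compact part of the orthant where some second-layer neuron is non-positive. On the rest of every face other than the origin, prescribe all three signs. Given the first condition, the second says that $\nabla L\cdot a_k>0$ for all $k$. These conditions are open and are convex in $L$. They hold for $L(z)=\sum z_i-C$ with $C$ large.

By Lemma 1, the map $\mathcal R(\tau)\to\mathcal W$ is trivial. ∎

## 5 Conclusion

The rigidity found in [1] is special to one hidden layer. With two hidden layers, or with two neurons per layer, the generic networks of one combinatorial type can form a space of any finite homotopy type. At width two, even the order in which neurons switch along a line can encode an arbitrary system of strict polynomial inequalities. Consequently there is no list of canonical forms with small weights for deep networks.

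Our notion of type records the whole partition together with the position of the decision boundary in it, and the proofs use sectors that the boundary does not meet. The construction also uses dead neurons, although on an open set of parameters. We do not know whether Theorem 1 remains true if only the sectors met by the decision boundary are recorded, or if dead neurons are forbidden.
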